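\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\xX}{\mathbf{x}}
\newcommand{\xI}{\mathcal{T}}
\newcommand{\xR}{\mathbb{R}}
\newcommand{\xE}{\mathbb{E}}
\newcommand{\dist}{\Vert \xX-\xX'\Vert_\infty}
\newcommand{\pair}{(Y_{\xX,\cdot},Y_{\xX',\cdot})}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{thmintro}{Theorem~\ref{th:main}}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Mean power continuity of logistic Gaussian density fields\\ from Jensen's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

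\begin{abstract}
We give a short proof of the theorem of Gautier and Ginsbourger on the mean power continuity of Spatial Logistic Gaussian Processes (SLGPs). The original argument goes through the supremum of a Gaussian process and uses the theorems of Dudley and Fernique. Ours uses Jensen's inequality and the Laplace transform of a real Gaussian variable. It rests on the fact that the ratio of two logistic densities is again a logistic density. The proof removes the arbitrarily small loss from the original exponents and doubles the exponent for the squared log-ratio dissimilarity. We also show that the rate originally stated for the total variation distance is false, and that it holds for the square of this distance. A rank-one example shows that all four of our exponents are optimal.

\medskip\noindent
\textbf{Keywords:} Logistic Gaussian process $\cdot$ Spatial regularity $\cdot$ Random densities $\cdot$ Jensen's inequality
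\end{abstract}

\section{Introduction}

\subsection{Motivations and earlier work}

Many problems in spatial statistics concern a response whose whole distribution changes with location. A convenient model for such a field of distributions is obtained by exponentiating a Gaussian Process (GP) $Z=(Z_{\xX,t})_{(\xX,t)\in D\times\xI}$ and normalising in the response variable $t$ at each location $\xX$:
\begin{equation}\label{eq:slgp}
Y_{\xX,t}=\frac{e^{Z_{\xX,t}}}{\int_\xI e^{Z_{\xX,u}}\,d\lambda(u)}.
\end{equation}
The construction goes back to \citet{leonard} and \citet{lenk} for a single density, and \citet{tokdar} used it for density regression. Following \citet{gg}, we call $Y$ the Spatial Logistic Gaussian Process (SLGP) induced by $Z$.

Gautier and Ginsbourger studied how fast $Y_{\xX',\cdot}$ approaches $Y_{\xX,\cdot}$ as $\xX'\to\xX$. They take $Z$ centred with covariance kernel $k$, and impose a H\"older condition on $d_k^2(s,s'):=k(s,s)+k(s',s')-2k(s,s')=\xE[(Z_s-Z_{s'})^2]$.

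\begin{condition}\label{con:k}
For some constants $C,\alpha_1,\alpha_2>0$,
\[
d_k^2([\xX,t],[\xX',t'])\le C\max\left(\dist^{\alpha_1},\ \Vert t-t'\Vert_\infty^{\alpha_2}\right)
\qquad(\xX,\xX'\in D,\ t,t'\in\xI).
\]
\end{condition}

Their main result (Theorem~3.4\footnote{Numbering refers to the version of arXiv:2110.02876 that treats all four dissimilarities. In an earlier version the result is Theorem~3.7 and does not include $V$.}) concerns the Hellinger distance $d_H$, the squared log-ratio dissimilarity $V$, the Kullback--Leibler divergence $KL$ and the total variation distance $d_{TV}$. It asserts that under Condition~\ref{con:k}, for all $\gamma>0$ and $0<\delta<\gamma\rho$,
\begin{equation}\label{eq:original}
\xE\left[\mathfrak D\pair^\gamma\right]\le K_{\gamma,\delta}\dist^{\gamma\rho-\delta},
\qquad\text{where }
\rho=\begin{cases}\alpha_1/2&\text{for }\mathfrak D\in\{d_H,V\},\\ \alpha_1&\text{for }\mathfrak D\in\{KL,d_{TV}\}.\end{cases}
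\end{equation}
Their proof, the only one we know of, has three stages. The dissimilarities are bounded by functions of $\Vert Z_{\xX,\cdot}-Z_{\xX',\cdot}\Vert_\infty$ through Lemma~3.1 of \citet{vdv}. The mean of this supremum is estimated with covering numbers and Dudley's entropy integral. Fernique's theorem and an optimisation of constants then give the required exponential moments. Yet all four dissimilarities are defined by integrals over $\xI$, which suggests a first question.

\smallskip\noindent
\textbf{Question 1}: Can mean power continuity be proved without controlling the supremum of any process?
\smallskip

The closest work in this direction is on the stability of Bayesian inverse problems. \citet[Theorem~4.11]{st} and \citet[Theorem~3.2]{lst} bound the mean square Hellinger distance between a fixed posterior and a random approximation by integrated moments of the log-likelihood error. They estimate numerators and normalising constants separately and combine the estimates by H\"older's inequality. The first paper still uses Fernique's theorem, while the second takes exponential integrability as a hypothesis. We owe to these papers the idea of working with pointwise moments and of treating normalising constants by Jensen's inequality. Taking one of the two measures as the reference measure appears in \citet{helin}. Deterministic bounds for several dissimilarities are given by \citet{sprungk} and \citet{cl}, and the latter use the same elementary comparison between $p-q$ and $\log(p/q)$ as we do.

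We answer Question~1 by applying one instance of Jensen's inequality both to the densities and to their ratio. The ratio is raised to a power of order $\dist^{-\alpha_1/2}$ and still has bounded expectation. This gives all moments of all four dissimilarities at once, with no comparison of normalising constants.

\begin{thmintro}
Let $Y$ be induced by a measurable centred GP whose kernel satisfies Condition~\ref{con:k}. For each $\gamma>0$ there is a finite $K_\gamma$ such that, for all $\xX,\xX'\in D$,
\[
\xE\left[\mathfrak D\pair^\gamma\right]\le K_\gamma\dist^{\gamma\alpha_1}
\qquad\text{for }\mathfrak D\in\{d_H^2,\ d_{TV}^2,\ KL,\ V\}.
\]
\end{thmintro}

This gives \eqref{eq:original} for $d_H$ and $KL$ even with $\delta=0$, and it gives twice the exponent for $V$. For $d_{TV}$ it gives $\rho=\alpha_1/2$ in place of $\alpha_1$, which raises a second question.

\smallskip\noindent
\textbf{Question 2}: What are the best exponents under Condition~\ref{con:k}?
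\smallskip

They are those of Theorem~\ref{th:main}. In particular, \emph{the total variation case of \eqref{eq:original} is false as stated}. We prove it for $\delta\ge\gamma\alpha_1/2$ and give a counterexample for every smaller $\delta$.

\medskip
Section~\ref{sec:det} contains two deterministic inequalities, and Section~\ref{sec:cty} deduces the theorem from them. Section~\ref{sec:ex} answers Question~2 and is not needed for the proof.

\subsection{Notations and working assumptions}

The sets $D\subset\xR^{d_D}$ and $\xI\subset\xR^{d_\xI}$ are compact, $\lambda$ is Lebesgue measure, and $\lambda(\xI)>0$. As in the definition of an SLGP in \citet{gg}, $Z$ is jointly measurable and the denominator in \eqref{eq:slgp} is finite. We need neither separability nor continuity of sample paths.

We work with the probability measure $\mu=\lambda/\lambda(\xI)$, and all integrals are over $\xI$. A positive Lebesgue density $f$ is identified with the $\mu$-density $\lambda(\xI)f$ of the same distribution. In terms of positive $\mu$-densities $p$ and $q$, the four dissimilarities are
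\begin{align*}
d_H^2(p,q)&=\frac12\int(\sqrt p-\sqrt q)^2\,d\mu, & d_{TV}(p,q)&=\frac12\int|p-q|\,d\mu,\\
KL(p,q)&=\int p\log\frac pq\,d\mu, & V(p,q)&=\lambda(\xI)\int\Big(\log\frac pq\Big)^2d\mu.
\end{align*}

\section{Logistic densities and their ratios}
\label{sec:det}

\subsection{Powers of a logistic density}

For a probability measure $\nu$ on $\xI$ and a measurable $f:\xI\to\xR$ with $\int e^f\,d\nu<\infty$, write
\[
\psi_\nu[f]:=\frac{e^f}{\int e^f\,d\nu}.
\]
Allowing a general $\nu$ makes ratios fall under the same definition. Indeed, if $p=\psi_\mu[f]$ and $q=\psi_\mu[g]$, then $\int e^{f-g}q\,d\mu=\int e^f d\mu\big/\int e^g d\mu$, so that
\begin{equation}\label{eq:ratio}
p/q=\psi_{q\mu}[f-g],
\end{equation}
where $q\mu$ is the probability measure with $\mu$-density $q$.

\begin{lemma}[Removing the denominator]\label{lem:jensen}
For all $r>0$ and $t\in\xI$,
\[
\psi_\nu[f](t)^r\le\int e^{r(f(t)-f(u))}\,d\nu(u).
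\]
\end{lemma}

\begin{proof}
The left side equals $\big(\int e^{f(u)-f(t)}\,d\nu(u)\big)^{-r}$. Apply Jensen's inequality to the function $y\mapsto y^{-r}$, which is convex on $(0,\infty)$.
\end{proof}

\subsection{A common bound for the four dissimilarities}

\begin{lemma}[Bound by an envelope]\label{lem:env}
Let $p,q$ be positive $\mu$-densities, let $\sigma>0$, and define the function
\begin{equation}\label{eq:S}
S:=\max\left\{p,\ q,\ (p/q)^{1/\sigma},\ (q/p)^{1/\sigma}\right\}\ge1.
\end{equation}
Then $d_H^2(p,q)$, $d_{TV}^2(p,q)$, $KL(p,q)$ and $V(p,q)/\lambda(\xI)$ are all at most $\sigma^2\int S^4\,d\mu$.
\end{lemma}

\begin{proof}
Put $L=\log(p/q)$, so that $|L|\le\sigma\log S\le\sigma S$. The inequality $\log y\le y-1$, at $y=p/q$ and at $y=q/p$, gives $qL\le p-q\le pL$. Hence
\[
|p-q|\le\max(p,q)\,|L|\le S|L|
\qquad\text{and}\qquad
0\le pL-(p-q)\le(p-q)L\le SL^2.
\]
The first of these bounds, with $\sqrt p,\sqrt q$ in place of $p,q$, gives $|\sqrt p-\sqrt q|\le\sqrt S\,|L|/2$. Thus each of
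\[
(\sqrt p-\sqrt q)^2,\qquad(p-q)^2,\qquad pL-(p-q),\qquad L^2
\]
is at most $S^2L^2\le\sigma^2S^4$. Integrate, using $(\int|p-q|\,d\mu)^2\le\int(p-q)^2\,d\mu$ and $\int(p-q)\,d\mu=0$.
\end{proof}

\section{Mean power continuity for logistic Gaussian density fields}
\label{sec:cty}

It remains to choose $\sigma$ so that $S$ has bounded moments. The only Gaussian fact we use is that a centred normal variable $G$ with standard deviation at most $s$ satisfies $\xE[e^G]\le e^{s^2/2}$.

\begin{theorem}[Rates of mean power continuity]\label{th:main}
Let $Y$ be induced by a measurable centred GP $Z$ whose kernel satisfies Condition~\ref{con:k}. For each $\gamma>0$ there is a finite $K_\gamma$ such that, for all $\xX,\xX'\in D$,
\begin{equation}\label{eq:main}
\xE\left[\mathfrak D\pair^\gamma\right]\le K_\gamma\dist^{\gamma\alpha_1}
\qquad\text{for }\mathfrak D\in\{d_H^2,\ d_{TV}^2,\ KL,\ V\}.
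\end{equation}
\end{theorem}

\begin{proof}
We may assume $\xX\ne\xX'$. Set
\[
p=\psi_\mu[Z_{\xX,\cdot}],\qquad q=\psi_\mu[Z_{\xX',\cdot}],\qquad W_t=Z_{\xX,t}-Z_{\xX',t},
\]
and let $\sigma=\sqrt C\,\dist^{\alpha_1/2}$ and $b=\sqrt C\operatorname{diam}(\xI)^{\alpha_2/2}$. By Condition~\ref{con:k}, each $W_t$ has standard deviation at most $\sigma$, and each $Z_{\mathbf y,t}-Z_{\mathbf y,u}$ with $\mathbf y\in D$ has standard deviation at most $b$.

Fix $r>0$ and $t\in\xI$. Lemma~\ref{lem:jensen} and Tonelli's theorem give
\begin{equation}\label{eq:mom1}
\xE\left[p(t)^r\right]\le\int\xE\left[e^{r(Z_{\xX,t}-Z_{\xX,u})}\right]d\mu(u)\le e^{r^2b^2/2}.
\end{equation}
Next apply Lemma~\ref{lem:jensen} to the ratio \eqref{eq:ratio} with exponent $r/\sigma$, and then to $q(u)$ with exponent $1$:
\begin{align*}
\Big(\frac{p(t)}{q(t)}\Big)^{r/\sigma}
&\le\int\exp\Big(\frac r\sigma(W_t-W_u)\Big)\,q(u)\,d\mu(u)\\
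&\le\iint\exp\Big(\frac r\sigma(W_t-W_u)+Z_{\xX',u}-Z_{\xX',v}\Big)\,d\mu(v)\,d\mu(u).
\end{align*}
The last exponent is a centred normal variable. By the triangle inequality in $L^2$, its standard deviation is at most $2r+b$. Therefore
\begin{equation}\label{eq:mom2}
\xE\left[(p(t)/q(t))^{r/\sigma}\right]\le e^{(2r+b)^2/2}.
\end{equation}
Both \eqref{eq:mom1} and \eqref{eq:mom2} also hold with $p$ and $q$ exchanged. Bounding the maximum in \eqref{eq:S} by a sum, we get
\[
\xE\left[S(t)^r\right]\le A(r):=2e^{r^2b^2/2}+2e^{(2r+b)^2/2},
\]
and $A(r)$ does not depend on $t$, $\xX$ or $\xX'$. Since $S\ge1$, Jensen's inequality and Tonelli's theorem yield
\[
\xE\Big[\Big(\int S^4\,d\mu\Big)^{\gamma}\Big]
\le\xE\Big[\Big(\int S^4\,d\mu\Big)^{\gamma+1}\Big]
\le\int\xE\left[S^{4\gamma+4}\right]d\mu\le A(4\gamma+4).
\]
Lemma~\ref{lem:env} now gives \eqref{eq:main} with $K_\gamma=C^\gamma\max(1,\lambda(\xI))^\gamma A(4\gamma+4)$.
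\end{proof}

\begin{corollary}[The bounds in their original form]\label{cor:orig}
Under the same assumptions, \eqref{eq:original} holds for $d_H$, $V$ and $KL$, for all $\gamma>0$ and $0\le\delta<\gamma\rho$. Its total variation case holds for $\gamma\alpha_1/2\le\delta<\gamma\alpha_1$. With $d_{TV}$ replaced by $d_{TV}^2$, that case holds for all $0\le\delta<\gamma\alpha_1$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} with $\gamma$ for $V$, $KL$ and $d_{TV}^2$, and with $\gamma/2$ for $d_H$ and $d_{TV}$. The exponent obtained is in each case at least the one required. As $D$ is bounded, lowering the exponent only changes the constant.
\end{proof}

\begin{remark}[Weaker assumptions]
Condition~\ref{con:k} was used only through the bounds $\xE[W_t^2]\le\sigma^2$ and $\xE[(Z_{\mathbf y,t}-Z_{\mathbf y,u})^2]\le b^2$. Regularity in $t$ is therefore unnecessary, and $(\xI,\mu)$ may be any probability space. A non-centred GP satisfying these two bounds is covered as well, because any normal variable $G$ with $\xE[G^2]\le s^2$ has $\xE[e^G]\le e^{s+s^2/2}$. Only the value of $A(r)$ changes.
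\end{remark}

\section{Analytical test cases}
\label{sec:ex}

\subsection{A rank-one field and the optimal exponents}

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $D=\xI=[0,1]$, $0<\alpha_1\le2$ and $\xi\sim\mathcal N(0,1)$. The GP $Z_{x,t}=\xi\,x^{\alpha_1/2}(t-\frac12)$ satisfies Condition~\ref{con:k}, and for every $\gamma>0$,
\[
\liminf_{x\downarrow0}\ x^{-\gamma\alpha_1}\,\xE\left[\mathfrak D(Y_{x,\cdot},Y_{0,\cdot})^\gamma\right]>0
\qquad\text{for }\mathfrak D\in\{d_H^2,\ d_{TV}^2,\ KL,\ V\}.
\]
In particular, the total variation case of \eqref{eq:original} fails whenever $0<\delta<\gamma\alpha_1/2$.
\end{proposition}

\begin{proof}
Since $\alpha_1/2\le1$, we have $d_k([x,t],[x',t'])\le|x-x'|^{\alpha_1/2}+|t-t'|$. So Condition~\ref{con:k} holds with $C=4$ and $\alpha_2=2$.

Here $Y_{0,\cdot}\equiv1$. Fix $\xi\neq0$ and put $a=\xi x^{\alpha_1/2}$, which tends to $0$ with $x$. Since $\int_0^1e^{a(u-1/2)}\,du=1+O(a^2)$, we have, uniformly in $t$,
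\[
L(t):=\log Y_{x,t}=a\left(t-\tfrac12\right)+O(a^2).
\]
As $\int_0^1|t-\frac12|\,dt=\frac14$ and $\int_0^1(t-\frac12)^2\,dt=\frac1{12}$, Taylor expansion gives
\begin{align*}
d_H^2&=\frac12\int_0^1(e^{L/2}-1)^2\,dt\sim\frac{a^2}{96}, &
d_{TV}^2&=\Big(\frac12\int_0^1|e^L-1|\,dt\Big)^2\sim\frac{a^2}{64},\\
KL&=\int_0^1(Le^L-e^L+1)\,dt\sim\frac{a^2}{24}, &
V&=\int_0^1L^2\,dt\sim\frac{a^2}{12}.
\end{align*}
In each case $x^{-\alpha_1}\mathfrak D$ converges almost surely to a positive multiple of $\xi^2$, and Fatou's lemma proves the first claim.

Replacing $\gamma$ by $\gamma/2$ shows that $\xE[d_{TV}^\gamma]\ge c\,x^{\gamma\alpha_1/2}$ for some $c>0$ and all small $x$. This is not $O(x^{\gamma\alpha_1-\delta})$ when $\delta<\gamma\alpha_1/2$.
\end{proof}

\begin{remark}[Origin of the discrepancy]
Lemma~2 of \citet{gg} bounds $d_{TV}$ by a multiple of $he^{h/2}(1+h)$, where $h$ is the sup norm of the log-ratio. Their appendix then bounds $d_{TV}^\gamma$ using the function $h^{2\gamma}e^{\gamma h}(1+h)^{2\gamma}$, which is the one that corresponds to $d_{TV}^{2\gamma}$. Their argument thus supports the statement for $d_{TV}^2$, and Corollary~\ref{cor:orig} recovers that statement in full.
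\end{remark}

\subsection{A Brownian field and the cost of the supremum}

Let $B$ be a standard Brownian motion and $Z_{x,t}=B_{x+t}$ on $[0,1]^2$. Condition~\ref{con:k} holds with $C=2$ and $\alpha_1=\alpha_2=1$. The variable $\Vert Z_{1/n,\cdot}-Z_{0,\cdot}\Vert_\infty$ dominates the maximum of $n$ independent $\mathcal N(0,1/n)$ variables, so its mean is at least of order $\sqrt{(\log n)/n}$. Theorem~\ref{th:main} nevertheless gives $\xE[d_H(Y_{1/n,\cdot},Y_{0,\cdot})]=O(1/\sqrt n)$. Bounding $d_H$ through this supremum therefore cannot reach the endpoint $\delta=0$.

\section{Conclusion and discussion}

Mean power continuity of an SLGP follows from two variance bounds on the increments of the underlying GP. Lemma~\ref{lem:jensen} turns them into moment bounds for the densities and for a large power of their ratio, and Lemma~\ref{lem:env} converts these into rates. The exponents are $\gamma\alpha_1/2$ for $d_H$ and $d_{TV}$, and $\gamma\alpha_1$ for $KL$ and $V$. None can be improved for any $\alpha_1\in(0,2]$.

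Our constant $K_\gamma$ is explicit, but we have not tried to optimise it. \citet{gg} also prove almost sure H\"older continuity of $Y$ in the sup norm. That separate theorem concerns sample paths and makes use of regularity in $t$. We have neither used nor reproved it.

\end{document}
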